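# Recursive Heavy Hitters and Instance Optimality in Parallel Query Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider computing a full conjunctive query without self-joins on $p$ servers, by gathering statistics and then shuffling the data once. The usual approach fixes the statistics and optimizes for the worst database that satisfies them. We show that a single algorithm can compete with every choice of statistics, on every database.

For a query with $k$ variables and a budget $B$, our algorithm gathers $\tilde O((Bp)^k)$ bits of recursively defined heavy hitters, in $k+1$ preliminary exchanges. With high probability, its load is at most a constant times the load that any error-free, tuple-based algorithm with $B$ bits of statistics needs on a randomly renamed copy of the database. This holds even for competitors designed for that database. We assume that the domain size is at least $k$ times the square of the input size, and that local computation is free.

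The result extends, up to a logarithmic factor, to competitors that send arbitrary bits, if their load is also measured on sub-databases. We express our load through fractional edge packings, up to polylogarithmic factors. Finally, we show that the exponent $k$ cannot in general be lowered below $k-2$, that the statistics must be gathered interactively, and that competitors must be error-free.

## 1 Introduction

A parallel query engine decides where to send each tuple by consulting a small summary of the data. When the data is skewed, the quality of that decision determines the *load*, the largest amount of data that any server receives. The designer therefore faces two questions: which statistics to collect, and how to use them.

The theory of one-round query processing has concentrated on the second question. For skew-free data with known cardinalities, Beame, Koutris and Suciu [4, 5] proved that the HyperCube algorithm [1] is optimal up to polylogarithmic factors. For skewed data they assumed that the heavy hitters and their frequencies are known, and gave an algorithm and a lower bound based on edge packings of residual queries [5]. As they later observed, these two bounds need not coincide [18]. Tight bounds are known for star queries and the triangle [6], and for the worst database with given cardinalities [18]. Recent multi-round algorithms also aim at the worst case [12].

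Hu and Yi [14] obtained guarantees for individual databases. They showed that the algorithm of [5] meets a per-instance counting bound, up to polylogarithmic factors, on tall-flat joins and on r-hierarchical joins without dangling tuples. They also showed that this bound is unattainable for every acyclic join that is not r-hierarchical, and noted that some higher per-instance bound might still be attainable.

These results leave the first question open. For a general query, a histogram, sample or sketch might permit a much smaller load than heavy hitters do.

**Our Contribution.** We answer both questions together, for all full conjunctive queries without self-joins. The heavy hitters of [5] can be polynomially worse than other statistics of the same size. However, once heavy hitters are collected *recursively*, inside residual relations, they are as good as any statistics of polynomially smaller size. This holds database by database, up to renaming of values and a constant factor in the load.

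**Overview of the results.** Consider the query $S_1(w,x),S_2(x,y),S_3(y,z)$. Let $p$ be even, and let $N>p^2$ be a multiple of $p$. The relation $S_1$ has $N$ tuples, with distinct values of $w$ and with $x$ distributed evenly over $[p/2]$. The relation $S_3$ is symmetric, and $S_2=\{(i,i):i\in[N]\}$.

Replace the first $p^2/4$ tuples of $S_2$ by all of $[p/2]^2$. This changes no cardinality and no heavy hitter, but now each tuple of $S_1$ must meet each tuple of $S_3$. An error-free algorithm that routes tuples using only the statistics of [5] treats $S_1,S_3$ identically in both databases. Its load is therefore at least $N/\sqrt p$ on both. On the first database, another $O(p\log n)$ bits suffice to record how $S_2$ pairs up the heavy values, where $n$ is the domain size. With those bits the load drops to $O(N/p)$.

Other databases call for other facts, so we compare against all statistics at once. Let $\mathrm{OPT}_B(I)$ be the smallest load that an error-free, tuple-based algorithm with $B$ bits of statistics achieves, with probability $1/2$, on a copy of $I$ with randomly renamed values. The statistics may be any claim that the holders of the relations can check separately, such as the transcript of an interactive protocol. The algorithm is chosen after $I$, so it knows the whole database up to isomorphism. Section 2 has the precise definitions. Throughout, hidden constants depend only on the query.

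**Theorem 1.1.** *Let $q$ be a full conjunctive query without self-joins, with $k$ variables. For all $p\ge2$ and $B\ge1$ there is an error-free, tuple-based algorithm with the following properties on every database $I$ with $m\ge2$ tuples and domain size $n\ge km^2$.*

1. *Its statistics are computed deterministically in $k+1$ exchanges and have $O((Bp\log p\log m)^k\log n)$ bits.*
2. *It then computes $q$ in one round, with load $O(\mathrm{OPT}_B(I))$ with probability at least $1-p^{-2}$.*

The same algorithm therefore matches the best worst-case load of such competitors on every class of databases closed under renaming. Examples are the classes defined by cardinalities, keys, degree bounds or degree sequences. With $B=O(p\log n)$, it also matches or improves on the best such load for the statistics of [5].

As in [5], the load does not include the statistics. Their size is below $m/p$ once $m$ exceeds a fixed polynomial in $B$, $p$ and $\log n$. The algorithm chooses its routing by exhaustive search over the statistics, and we make no claim of polynomial running time.

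The lower bounds of [5] allow arbitrary messages, and so can ours. A database that is known up to isomorphism may be very compressible, so here the competitor must achieve its load on every sub-database of $I$ as well. Call the resulting number of bits $\mathrm{OPT}^{\rm bit}_B(I)$.

**Theorem 1.2.** *Under the assumptions of Theorem 1.1, an error-free algorithm with the same statistics has load $O(\mathrm{OPT}^{\rm bit}_B(I)\log n)$ bits with probability at least $1-p^{-2}$.*

To prove these theorems, we turn an arbitrary competitor into a hashing scheme that uses only our statistics. The main tool is Lemma 4.2. It says that $B$ bits about a random renaming leave almost every tuple plausible in *all* skew-free pieces of a relation simultaneously, however many pieces there are.

Instance optimality is due to Fagin, Lotem and Naor [9]. Its version up to relabeling appears in [2, 13]; in the query model, that version fails for most subgraph detection problems [7]. Our statistics build on the observation in [5] that a light value can be heavy in a residual query. They also resemble the spread decompositions of extremal set theory [3, 19]. Lemma 4.2 is related to the presampling technique for short advice [8, 20], and its proof adapts the method behind the inequalities of Janson and Suen [15].

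Section 2 defines the model. Section 3 presents the algorithm and Section 4 the matching lower bound. Section 5 relates the load to edge packings, Section 6 shows that three features of Theorem 1.1 are necessary, and Section 7 concludes. The appendix proves Lemma 4.2.

## 2 Preliminaries

### 2.1 Massively Parallel Communication

We use the input-server model of [4, 5]. A database is $I=(S_1,\dots,S_\ell)$, and relation $S_j$ is held by input server $j$. In one round the input servers send messages to $p$ *workers*, which report the answers. All servers have unlimited computational power and share a random string $\rho$.

**Database Statistics.** An *algorithm with $B$-bit statistics* specifies, for each $\rho$ and each $\sigma\in\{0,1\}^B$, a family $\mathcal C_j^{\rho,\sigma}$ of instances of each $S_j$. We say that $\sigma$ *holds* for $I$ if $S_j\in\mathcal C_j^{\rho,\sigma}$ for all $j$. Before the round, all servers are given a string $\sigma$ that holds. The messages of input server $j$ depend only on $\rho$, $\sigma$ and $S_j$.

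This covers all summaries computed from individual relations. It also covers transcripts of interactive protocols among the input servers, since the inputs that produce a given transcript form a product set.

**Correctness and Load.** A *tuple-based* algorithm sends each tuple to a set of workers. A run is correct if the $\ell$ tuples of every answer meet at some worker, and its load is the largest number of tuples received by a worker.

A *general* algorithm sends arbitrary bit strings. Each worker computes its output from $\rho$, $\sigma$ and the strings it receives. A run is correct if the union of the outputs is exactly the query answer, and its load is the largest number of bits received by a worker.

An algorithm is *error-free* if the run is correct for every $\rho$, every $\sigma$ and every database for which $\sigma$ holds. Randomness may affect the load, as it does in HyperCube. All algorithms are error-free unless we say otherwise. The load on $I$, given $\rho$, is the smallest load over all $\sigma$ that hold, and is infinite if none does.

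### 2.2 Conjunctive Queries

Fix a query $q(x_1,\dots,x_k)=S_1(\bar x_1),\dots,S_\ell(\bar x_\ell)$ that is full and has no self-joins. Let $V$ be its set of variables. We regard $S_j$ as a relation over the set $V_j$ of its variables, and put $a=\max_j|V_j|$. For an assignment $h$ to some variables, $h_j$ is its restriction to those in $V_j$.

Each variable has its own copy of the domain $[n]$, so values of different variables are distinct objects. We write $m$ for the total number of tuples, and assume $m\ge2$ and $n\ge km^2$. A quadratic domain is also used in [6].

For $X\subseteq V$, the *residual query* $q_X$ is obtained by deleting the variables in $X$. A *fractional edge packing* of $q_X$ is a vector $\mathbf u\ge0$ with $\sum_{j:x\in V_j}u_j\le1$ for all $x\notin X$. It *saturates* $X$ if this sum is at least $1$ for all $x\in X$.

**Benchmarks.** A *renaming* $\pi$ consists of one permutation of $[n]$ per variable, applied in all relations. Thus $\pi(I)$ is isomorphic to $I$. The probabilities below are over $\rho$ and a uniformly random renaming.

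- $\mathrm{OPT}_B(I)$ is the least $L$ such that some tuple-based algorithm with $B$-bit statistics has load at most $L$ on $\pi(I)$ with probability at least $1/2$.
- $\mathrm{OPT}^{\rm bit}_B(I)$ is the least $L$ such that some general algorithm with $B$-bit statistics has, for every $J\subseteq I$, load at most $L$ on $\pi(J)$ with probability at least $1/2$.

### 2.3 A Tail Inequality

We use a standard bound for partly dependent sums; compare [16].

**Lemma 2.1.** *Let $W$ be a sum of random variables with values in $[0,w]$. Suppose they can be split into $\chi$ groups, each mutually independent. If $\mathbf E W\le\mu$, then $\Pr[W>3\mu]\le e^{-\mu/(w\chi)}$.*

*Proof.* Let $W^{(i)}$ be the sum of group $i$. Since $e^x\le1+(e-1)x$ on $[0,1]$, we have $\mathbf E e^{W^{(i)}/w}\le e^{(e-1)\mathbf EW^{(i)}/w}$. Hölder's inequality gives $\mathbf Ee^{W/(w\chi)}\le e^{(e-1)\mu/(w\chi)}$. Now apply Markov's inequality. ∎

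## 3 Recursive Database Statistics

Fix the parameters
$$K=\lceil p\ln(4\ell p)\rceil,\qquad T=32\,\ell\,8^a(B+2)K .$$
The algorithm hashes values into $K$ buckets, and uses $1/T$ as its threshold for heavy hitters.

### 3.1 The Statistics

A relation $C$ is *spread* if every value occurs in at most $|C|/T$ of its tuples. Empty relations and relations of arity zero are spread. Any other spread relation has at least $T$ tuples.

To *peel* a relation, repeat the following until it is spread: record a most frequent value, and delete all tuples containing it. Each step multiplies the size by less than $1-1/T$, so at most $1+T\ln m$ values are recorded.

Let $g$ assign some of the variables of $S_j$. The residual relation $S_j[g]$ consists of the tuples that agree with $g$, projected on the other variables. Peeling it yields a list $H_j(g)$ of recorded values and a spread remainder $C_j(g)$, its *core*. Put $N_j(g)=|C_j(g)|$. If $g$ assigns all of $V_j$, then $N_j(g)$ is $1$ or $0$ according to whether $g\in S_j$.

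**Definition 3.1.** The empty assignment is a *context*. If $h$ is a context and $H_j(h_j)$ contains a value $v$ of the variable $x$, then $h\cup\{x=v\}$ is a context. A context is *live* if $N_j(h_j)>0$ for all $j$. The *recursive heavy hitters* of $I$ are the lists $H_j(h_j)$ and the numbers $N_j(h_j)$, for all contexts $h$ and all $j$.

In exchange $i=0,\dots,k$, the input servers announce this information for the contexts that assign $i$ variables. A context has $O(T\log m)$ list entries, and has none when $i=k$. Hence there are $O((T\log m)^k)$ contexts and list entries in total, each described by $O(\log n)$ bits. This proves part 1 of Theorem 1.1.

**Lemma 3.2.** *Every answer $t$ extends a live context $h$, with domain $X$ say, such that $t|_{V_j\setminus X}\in C_j(h_j)$ for all $j$.*

*Proof.* Take a maximal context $h$ that $t$ extends. The tuple $t|_{V_j\setminus X}$ belongs to $S_j[h_j]$. If peeling deleted it, then it contains a value of $H_j(h_j)$, and adding that value to $h$ contradicts maximality. So it lies in the core. In particular, $h$ is live. ∎

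The rest of the analysis uses only Lemma 3.2 and the fact that each core is a spread subset of $S_j[g]$. If a relation is stored in $f$ disjoint fragments, each fragment can therefore be peeled separately, because a disjoint union of spread relations is spread. The bound on the size of the statistics then grows by a factor of at most $f^{k+1}$.

### 3.2 The Algorithm

Fix $X\subseteq V$, and let $\mathcal H_X$ be the set of live contexts with domain $X$. We ignore all $X$ for which this set is empty. Write
$$Y=V\setminus X,\qquad Y_j=V_j\setminus X,\qquad G_j=\{h_j:h\in\mathcal H_X\},\qquad N_j=\sum_{g\in G_j}N_j(g).$$
Atom $j$ is *closed* if $Y_j=\emptyset$, and *open* otherwise.

**Definition 3.3.** A *plan* for $X$ gives a set of workers $P_j(g,y)\subseteq[p]$ for each $j$, $g\in G_j$ and $y\in[K]^{Y_j}$, such that
$$\bigcap_{j}P_j(h_j,y_j)\ne\emptyset\qquad\text{for all }h\in\mathcal H_X,\ y\in[K]^Y. \tag{1}$$
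Its cost for atom $j$ at worker $s$ is
$$c_{j,s}=\sum_{g\in G_j}N_j(g)\Pr_{y}[s\in P_j(g,y)],$$
where $y$ is uniform. Let $\Lambda_X$ be the minimum over plans of $\max_{j,s}c_{j,s}$. Let $\Lambda^\circ_X$ be the same minimum with $j$ restricted to open atoms. An empty maximum is $0$.

Plans and their costs depend only on the statistics, so all servers can agree on an optimal plan without communicating. The algorithm is as follows.

1. Choose independent, uniformly random hash functions $\eta_x:[n]\to[K]$, one per variable. We apply them to tuples coordinatewise.
2. For each $X$, take a plan attaining $\Lambda_X$. Send each tuple $(g,t)$ of $S_j$ with $g\in G_j$ and $t\in C_j(g)$ to all workers in $P_j(g,\eta(t))$.
3. Each worker joins the tuples it has received.

All sets $X$ are handled in the same round. By Lemma 3.2 and (1), the algorithm is correct for every choice of hash functions. Each tuple can be routed on its own, since it belongs to the core exactly when it avoids the list $H_j(g)$.

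For Theorem 1.2 we use plans attaining $\Lambda_X^\circ$ and do not send the tuples of closed atoms. Those tuples are the elements of $G_j$, which every worker can read from the statistics.

**Proposition 3.4.** *With probability at least $1-p^{-2}$, every worker receives at most $3\ell\sum_X\Lambda_X$ tuples. The variant satisfies the same bound with $\Lambda_X^\circ$.*

*Proof.* Fix $X$, $j$ and $s$. If $j$ is closed, worker $s$ receives exactly $c_{j,s}\le\Lambda_X$ tuples. If $j$ is open, the number it receives is a sum of $N_j$ indicators, with mean $c_{j,s}\le\Lambda_X$.

The cores are spread, so each value of a variable in $Y_j$ occurs in at most $N_j/T$ of these $N_j$ tuples. Greedy coloring splits the tuples into at most $aN_j/T$ groups, within which no such value is repeated. The indicators in a group are mutually independent.

By (1), every set $P_j(g,y)$ is nonempty, so $N_j\le\sum_sc_{j,s}\le p\Lambda_X$. Lemma 2.1 bounds the probability of exceeding $3\Lambda_X$ by $e^{-T/(ap)}$. Since $k\le a\ell$, we have $T\ge a(k+3)K$, and this probability is at most $(4\ell p)^{-k-3}$. A union bound over at most $2^k\ell p$ triples finishes the proof. The argument for the variant is identical. ∎

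We will construct plans at random, and control their cost with the next lemma.

**Lemma 3.5.** *Let the sets $P_j(g,y)$ be random. For each open $j$, suppose that the families $(P_j(g,y))_{g\in G_j}$ are mutually independent over any vectors $y$ that pairwise differ in every coordinate. Suppose also that $\mathbf Ec_{j,s}\le\mu$ and $N_j\le p\mu$ for all open $j$ and all $s$. Then with probability at least $3/4$, all these costs are at most $3\mu$.*

*Proof.* Let $r=|Y_j|$. The cost $c_{j,s}$ is a sum of one term per $y\in[K]^r$, each at most $N_j/K^r$. The $K^{r-1}$ cosets of $\{(i,\dots,i)\}$ in $\mathbb Z_K^r$ are groups of mutually independent terms. Lemma 2.1 gives
$$\Pr[c_{j,s}>3\mu]\le e^{-\mu K/N_j}\le e^{-K/p}\le \frac1{4\ell p}.$$
Sum over $j$ and $s$. ∎

## 4 Arbitrary Database Statistics

We now show that no choice of $B$-bit statistics beats the optimal plans by more than a constant factor.

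**Theorem 4.1.** *If $n\ge km^2$, then for every $X$ with $\mathcal H_X\neq\emptyset$,*
$$\Lambda_X\le12(k+1)\,\mathrm{OPT}_B(I)\qquad\text{and}\qquad\Lambda_X^\circ\le24(k+1)\,\mathrm{OPT}_B^{\rm bit}(I).$$

There are at most $2^k$ sets $X$, and a tuple takes $O(\log n)$ bits. So Theorem 4.1 and Proposition 3.4 complete the proofs of Theorems 1.1 and 1.2.

### 4.1 What Statistics Can Rule Out

Many renamed copies of $I$ share the same statistics $\sigma$. A competitor must then be correct on databases that take each relation from a different copy. To exploit this, we need to know which tuples can appear in a renamed core once $\sigma$ is known.

**Lemma 4.2.** *Let $(C_g)_{g\in G}$ be a finite family of nonempty spread relations over the same $r$ variables, where $1\le r\le a$. Map each value $v$ to an independent uniform element $\pi(v)\in[n]$. Independently, keep each pair $(g,t)$ with $t\in C_g$ with probability $\kappa\ge1/2$. For $z\in[n]^r$, let $F_g(z)$ be the number of kept pairs $(g,t)$ with $\pi(t)=z$.*

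*Let $\mathcal E$ be an event of probability at least $e^{-b}$, possibly depending on further randomness. Call $z$* bad *if, for at least one $g$,*
$$\mathbf E[F_g(z)\mid\mathcal E]<\frac{\kappa|C_g|}{2n^r}.$$
*Then at most a fraction $16\cdot8^a\,b/T$ of all $z$ are bad.*

The proof is in Appendix A. The bound does not depend on $|G|$. This is essential, because the number of cores grows with $T$, and a union bound over them would be useless.

### 4.2 The Lower Bound

We prove the two inequalities of Theorem 4.1 together. Fix a competitor that attains $L=\mathrm{OPT}_B(I)$ in the *tuple case*, or $L=\mathrm{OPT}_B^{\rm bit}(I)$ in the *bit case*.

**Fixing the statistics.** In the tuple case let $J=I$. In the bit case, form $J$ by keeping all tuples of closed atoms, and each tuple of an open atom independently with probability $1/2$.

Map each value of $I$ to an independent uniform element of its variable's domain, and call this map $\pi$. It is injective with probability at least $1-k\binom m2/n\ge1/2$. Conditioned on injectivity, $\pi(J)$ is a uniformly renamed copy of $J$. So with probability at least $1/4$, the map is injective and the competitor has load at most $L$ on $\pi(J)$.

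By averaging, we can fix $\rho$, then $\sigma$, and then the images of all values of the variables in $X$, so that the event
$$\mathcal E=\{\pi\text{ is injective},\ \sigma\text{ holds for }\pi(J),\text{ and the run with }\sigma\text{ has load}\le L\}$$
has probability at least $2^{-B-2}$. Let $\omega$ denote the remaining randomness, and let $S_j^\omega$ be relation $j$ of $\pi(J)$. Note that $\pi(h)$ is now fixed for every $h\in\mathcal H_X$.

**Destinations.** Put $L'=L$ in the tuple case and $L'=L+B+3$ in the bit case. For $\omega\in\mathcal E$ and $t\in S_j^\omega$, we define a set $D_j^\omega(t)$ of workers with two properties.

- **(A)** If $\omega_1,\dots,\omega_\ell\in\mathcal E$, and $w\in[n]^V$ satisfies $w_j\in S_j^{\omega_j}$ for all $j$, then $\bigcap_jD_j^{\omega_j}(w_j)\ne\emptyset$.
- **(B)** For each open $j$ and each worker $s$, the expected number of $t\in S_j^\omega$ with $s\in D_j^\omega(t)$, given $\mathcal E$, is at most $L'$.

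In the tuple case, $D_j^\omega(t)$ is the set of workers to which $t$ is sent. Property (B) is immediate. For (A), observe that $\sigma$ holds for the mixed database $(S_1^{\omega_1},\dots,S_\ell^{\omega_\ell})$. In that database $w$ is an answer, and input server $j$ acts exactly as it does in $\omega_j$.

In the bit case we use the notion of known tuples from [4]. Fix $j$ and $s$. For a message $M$ that $j$ sends to $s$ in some $\omega\in\mathcal E$, let $\mathrm{Kn}(M)$ be the intersection of the relations $S_j^\omega$ over all such $\omega$. Put $s$ in $D_j^\omega(t)$ if $t\in\mathrm{Kn}(M)$ for the message $M$ sent in $\omega$.

For (A), let $s$ be a worker that outputs $w$ on the mixed database. Suppose that $s\notin D_j^{\omega_j}(w_j)$ for some $j$. Then relation $j$ can be replaced by some $S_j^{\omega}$, with $\omega\in\mathcal E$, that sends the same message to $s$ and lacks $w_j$. The string $\sigma$ still holds and $s$ still outputs $w$, which is now an error.

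For (B), let $j$ be open. Given any injective $\pi$, the relation $S_j^\omega$ contains $\mathrm{Kn}(M)$ with probability at most $2^{-|\mathrm{Kn}(M)|}$. This also bounds the probability that $\mathcal E$ occurs and $M$ is sent. There are fewer than $2^{L+1}$ messages, so
$$\mathbf E\big[2^{|\mathrm{Kn}(M)|}\bigm|\mathcal E\big]\le2^{L+1}\cdot2^{B+2}.$$
Jensen's inequality gives (B).

**Removing the dependence on the input.** For each open $j$, apply Lemma 4.2 to the cores $(C_j(g))_{g\in G_j}$, with $b=B+2$ and with $\kappa=1$ or $1/2$ according to the case. Write $F_{j,g}$ for the counts in that lemma. Call $z\in[n]^Y$ *good* if $z_j$ is not bad for any open $j$. The fraction of vectors that are not good is at most
$$\varepsilon=\frac{16\,\ell\,8^a(B+2)}T=\frac1{2K}.$$

On $\mathcal E$, each count is $0$ or $1$. So whenever $z\in[n]^{Y_j}$ is not bad,
$$\Pr[F_{j,g}(z)=1\mid\mathcal E]\ge\frac{N_j(g)}{4n^{|Y_j|}}\qquad\text{for all }g\in G_j. \tag{2}$$

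Define sets of workers $\Delta_j(g,z)$ as follows.

- If $j$ is open and $z$ is not bad, draw a fresh $\omega$ conditioned on $\mathcal E$ and on $F_{j,g}(z)=1$. Put $\Delta_j(g,z)=D_j^\omega(\pi(g),z)$.
- If $j$ is open and $z$ is bad, put $\Delta_j(g,z)=\emptyset$.
- If $j$ is closed, $z$ is the empty vector. Put $\Delta_j(g,z)=D_j^{\omega_0}(\pi(g))$, for one fixed $\omega_0\in\mathcal E$.

Apply (A) to $w=(\pi(h),z)$. For every outcome of the draws,
$$\bigcap_j\Delta_j(h_j,z_j)\ne\emptyset\qquad\text{for all }h\in\mathcal H_X\text{ and all good }z. \tag{3}$$

Now let $j$ be open and let $z$ be uniform in $[n]^{Y_j}$. By (2) and (B),
$$\sum_{g\in G_j}N_j(g)\Pr[s\in\Delta_j(g,z)]\le4\sum_{g,z'}\Pr\big[F_{j,g}(z')=1,\ s\in D_j^\omega(\pi(g),z')\bigm|\mathcal E\big]\le4L'. \tag{4}$$
The last step uses that distinct pairs $(g,z')$ give distinct tuples $(\pi(g),z')$.

By (3), $\Delta_j(g,z)$ is nonempty with probability at least $1-\varepsilon\ge1/2$. Summing (4) over the workers therefore gives
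$$N_j\le8pL'\qquad\text{for every open }j. \tag{5}$$

**Building a plan.** Let $R=k+1$. For each $i\in[R]$ and $x\in Y$, choose an independent, uniformly random map $\phi_x^i:[K]\to[n]$. For open $j$ put
$$P_j(g,y)=\bigcup_{i=1}^R\Delta_j(g,\phi^i(y)),$$
with a separate draw for each $(i,j,g,y)$. For closed $j$ put $P_j=\Delta_j$.

By (3), condition (1) holds provided that each $y\in[K]^Y$ has some $i$ for which $\phi^i(y)$ is good. This fails with probability at most $K^k\varepsilon^R\le1/4$.

By (4) and (5), Lemma 3.5 applies with $\mu=4RL'\ge8L'$. Hence some outcome is a plan in which every open atom has cost at most $12(k+1)L'$.

In the tuple case, each closed atom has cost at most $L$, because the run $\omega_0$ has load at most $L$. This proves the first inequality.

In the bit case, $\Lambda_X^\circ=0$ if no atom is open. Otherwise (5) gives $8pL'\ge N_j\ge T\ge32(B+2)p$. Thus $L'\ge2(B+3)$, which means $L'\le2L$. This proves the second inequality. ∎

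**Remark 4.3.** The threshold can be brought close to the value $1/p$ used in [5]. With $T=32\ell8^a(B+2+K)=O(B+p\log p)$, Proposition 3.4 is unchanged and $\varepsilon\le1/2$. Taking $R=\lceil k\log_2K\rceil+2$ above then gives load $O(\mathrm{OPT}_B(I)\log p)$.

## 5 Fractional Edge Packings

We next describe $\Lambda_X$ without reference to hash functions. An *allocation* gives a number $\lambda_j^s(g)\in[0,1]$ for each worker $s$, atom $j$ and $g\in G_j$. It represents the fraction of the core $C_j(g)$ that $s$ receives. The allocation is *feasible* if
$$\sum_{s=1}^p\ \inf_{\mathbf u}\ \prod_j\lambda_j^s(h_j)^{u_j}\ge1\qquad\text{for all }h\in\mathcal H_X, \tag{6}$$
where $\mathbf u$ ranges over the fractional edge packings of $q_X$ and $0^0=1$. Define
$$L_X=\min_{\lambda\text{ feasible}}\ \max_{j,s}\ \sum_{g\in G_j}N_j(g)\lambda_j^s(g).$$
The feasible allocations form a compact set, so the minimum exists.

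**Theorem 5.1.** *For every $X$ with $\mathcal H_X\ne\emptyset$, we have $L_X\le\Lambda_X\le O(\log^a(T\log m))\cdot L_X$.*

Under the assumptions of Theorem 1.1, it follows that $\mathrm{OPT}_B(I)=\Omega(\max_XL_X)$, and that our algorithm attains $\max_XL_X$ up to this polylogarithmic factor.

*Proof.* We use Finner's inequality [10]: if $y$ is uniform in $[K]^Y$, each event $A_j$ depends only on $y_j$, and $\mathbf u$ is a fractional edge packing of $q_X$, then $\Pr[\bigcap_jA_j]\le\prod_j\Pr[A_j]^{u_j}$.

Given a plan, put $\lambda_j^s(g)=\Pr_y[s\in P_j(g,y)]$. The term for $s$ in (6) is then at least the probability that $s$ lies in the intersection (1). These probabilities sum to at least $1$, so $L_X\le\Lambda_X$.

Conversely, take an optimal allocation. Weight $1$ on a single atom is a packing, so the term for $s$ in (6) is at most each $\lambda_j^s(h_j)$. It follows that $\sum_s\lambda_j^s(g)\ge1$, and hence $N_j\le pL_X$. It also follows that, after setting all entries below $1/(2p)$ to zero, the sums in (6) remain at least $1/2$. We make this change.

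Let $R=\lceil2\ln(4|\mathcal H_X|K^k)\rceil$. Choose independent uniform numbers $\zeta_x^{i,s}(c)\in(0,1)$ for all $i\in[R]$, $s\in[p]$, $x\in Y$ and $c\in[K]$. Put $s$ in $P_j(g,y)$ if
$$\prod_{x\in Y_j}\zeta_x^{i,s}(y_x)\le\lambda_j^s(g)\qquad\text{for some }i.$$

Fix $h$ and $y$, and let $\gamma_s$ be the term for $s$ in (6). If $\gamma_s>0$, linear programming duality gives numbers $d_x\ge0$ with
$$\sum_{x\in Y_j}d_x\ge\ln\frac1{\lambda_j^s(h_j)}\quad\text{for all }j,\qquad\sum_{x\in Y}d_x=\ln\frac1{\gamma_s}.$$
For each $i$, the event that $\zeta_x^{i,s}(y_x)\le e^{-d_x}$ for all $x$ has probability $\gamma_s$, and it puts $s$ in the intersection (1). So that intersection is empty with probability at most $\prod_s(1-\gamma_s)^R\le e^{-R/2}$. By a union bound, we obtain a plan with probability at least $3/4$.

A product of $r\ge1$ independent uniform numbers is at most $\lambda>0$ with probability
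$$\lambda\sum_{i<r}\frac{\ln^i(1/\lambda)}{i!}\le\lambda\,(1+\ln(1/\lambda))^{r-1}.$$
Thus Lemma 3.5 applies with $\mu=R(1+\ln(2p))^{a-1}L_X$. A closed atom sends $g$ to $s$ only when $\lambda_j^s(g)=1$, so its cost is at most $L_X$. Hence $\Lambda_X\le3\mu$. Finally, $R=O(\log(T\log m))$ and $p\le T$. ∎

This contains a per-database form of the lower bound in [5]. Let $\mathbf u$ be a packing of $q_X$ that saturates $X$, with $u=\sum_ju_j>0$. Friedgut's inequality [11] states that $\sum_h\prod_jf_j(h_j)^{u_j}\le\prod_j(\sum_gf_j(g))^{u_j}$ for nonnegative functions $f_j$. Multiply (6) by $\prod_jN_j(h_j)^{u_j}$, sum over $h$, and apply this inequality for each $s$ with $f_j(g)=N_j(g)\lambda_j^s(g)$. The result is
$$L_X\ge\Big(\frac1p\sum_{h\in\mathcal H_X}\prod_jN_j(h_j)^{u_j}\Big)^{1/u}.$$
This is the expression of [5], evaluated on the cores. It uses one packing throughout, whereas (6) allows a different packing for each context and worker.

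## 6 Limits of the Model

Theorem 1.1 uses larger statistics than its competitor, gathers them interactively, and requires the competitor to be error-free. We show that each of these features is necessary.

Each query below has the form $S_1(\cdots),S_2(\cdots),S_3(y),S_4(z)$, where $y$ and $z$ occur nowhere else. We take $S_3=S_4=[N]$, with $m=\Theta(N)$ and $km^2\le n=O(m^2)$. All algorithms in this section are tuple-based.

Call a run *cheap* if every worker receives fewer than $N/\sqrt p$ tuples from $S_3$ and $S_4$ together. This depends only on $\rho$ and $\sigma$. In a cheap run some pair $(y,z)$ never meets, so the run is incorrect whenever $S_1\bowtie S_2\ne\emptyset$.

An algorithm *handles* a family of databases if, on each of them, it has load below $N/\sqrt p$ with probability at least $1/2$. In each family below, every database has a competitor with load $0$. So any algorithm with the guarantee of Theorem 1.1 must handle the family. For large $p$, this remains true if an additive $O(m/p)$ is allowed.

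**Proposition 6.1 (Size).** *For every $k\ge3$ there is a query with $k$ variables and, for arbitrarily large $B$, a family of databases with $\mathrm{OPT}_B=0$ that no algorithm handles with fewer than $\Omega((B/\log B)^{k-2})$ bits of statistics.*

*Proof.* Let $r=k-2$, and let both $S_1$ and $S_2$ have the variables $x_1,\dots,x_r$. Put $N=b^r$. For each $A\subseteq[b]^r$, take $S_1=A$ and $S_2=[b]^r\setminus A$.

A competitor designed for $A$ uses $B=rb\lceil\log_2n\rceil$ bits to list the images of $[b]$ for each variable. These bits represent the claim that $S_1\subseteq\pi(A)$ and $S_2\cap\pi(A)=\emptyset$. When it holds, nothing needs to be sent.

Suppose one algorithm handles the family. Then some $\rho$ gives cheap runs for at least $2^{N-1}$ sets $A$. If two of these sets $A,A'$ used the same $\sigma$, with $A\not\subseteq A'$ say, then $\sigma$ would hold for $S_1=A$ and $S_2=[b]^r\setminus A'$. That cheap run would be incorrect. So the algorithm needs at least $N-1$ bits. ∎

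**Proposition 6.2 (Interaction).** *There is a query and a family with $\mathrm{OPT}_B=0$ for $B=\lceil\log_2n\rceil$, such that handling the family requires $\Omega(m)$ bits if each relation is summarized without information about the others.*

*Proof.* Let $S_1$ and $S_2$ be unary relations on $x$, with $S_1=\{v\}$, $|S_2|=N$ and $v\notin S_2$. The competitor's statistics name $v$ and claim that $S_1=\{v\}$ and $v\notin S_2$.

Suppose separate summaries of at most $B'$ bits handle the family. Choose $S_2$ uniformly, and $v$ uniformly outside it. Fix $\rho$ so that the run is cheap with probability at least $1/2$. Let $U$ be the union of all $N$-element sets with the same summary as $S_2$. A cheap run requires $v\notin U$.

A fixed set of size at most $0.9n$ contains $S_2$ with probability at most $0.9^N$. If $|U|>0.9n$, then $v\notin U$ with probability at most $0.1n/(n-N)\le0.2$. Hence $1/2\le2^{B'}0.9^N+0.2$, and $B'=\Omega(N)$. ∎

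**Proposition 6.3 (Errors).** *Suppose that statistics are computed by an interactive protocol, and that algorithms may err with probability $1/100$ on each database. There is a query and a family such that each member has a competitor with $O(1)$ bits of statistics and load $0$ on all its renamings, while handling the whole family requires $\Omega(\sqrt m)$ bits.*

*Proof.* Use the atoms $S_1(x_1,x_2,w_1)$ and $S_2(x_1,x_2,w_2)$, and put $N=b^4$. Number the cells of $[b]^2$ from $1$ to $b^2$. A set of cells $A_j$ defines $S_j$: if cell number $i$ is in $A_j$, it occurs in exactly $i$ tuples. Give the diagonal to $A_1$ only, and a cyclic shift of the diagonal to $A_2$ only. The other $b^2-2b$ cells are unrestricted. The family consists of the databases with $A_1\cap A_2=\emptyset$.

A competitor knows $A_1$ and $A_2$. Input server $j\in\{1,2\}$ checks that its relation is a renamed copy of the expected one. If so, the multiplicities reveal the renaming of $[b]$ for both $x_1$ and $x_2$, because $A_j$ meets every row and column. The two servers compare these renamings with a seven-bit random fingerprint. If all checks pass, nothing is sent; otherwise everything goes to one worker. Equal renamings imply an empty join, so the error probability is at most $1/128$ on every database.

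Now take an algorithm that handles the family. Two players holding $A_1$ and $A_2$ can simulate its protocol for the statistics, and accept if the resulting run is cheap. They accept disjoint sets with probability at least $1/2$, and intersecting sets with probability at most $1/100$. Set disjointness on $d$ elements has bounded-error randomized communication complexity $\Omega(d)$ [17]. So the protocol uses $\Omega(b^2)=\Omega(\sqrt m)$ bits. ∎

## 7 Conclusions

For full conjunctive queries without self-joins over a large domain, recursive heavy hitters can replace any other statistics in an error-free, tuple-based algorithm with one round of data transfer. On every database, up to renaming, the price is a constant factor in load and a polynomial increase in the size of the statistics. Such an increase is unavoidable, and the resulting load is described, up to polylogarithmic factors, by edge packings of residual queries.

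Three questions remain open. For which queries can a near-optimal plan be found in time polynomial in the size of the statistics? For queries of small arity, can the exponent $k$ be replaced by a function of the arity? Does a similar theorem hold for queries with self-joins or projections?

## A Proof of Lemma 4.2

Let $\theta$ be the fraction of bad vectors. For each bad $z$, choose an index $g(z)$ that witnesses this, and define
$$\Phi=\sum_{z\text{ bad}}\frac{F_{g(z)}(z)}{\kappa\,|C_{g(z)}|}.$$
Then $\mathbf E\Phi=\theta$ and $\mathbf E[\Phi\mid\mathcal E]\le\theta/2$. We show that $\Phi$ has a thin lower tail, so that such a drop forces $\theta$ to be small.

**Decomposition.** Regard each tuple $t\in\bigcup_gC_g$ as a set of $r$ values. Put $w_z(t)=1/|C_{g(z)}|$ if $z$ is bad and $t\in C_{g(z)}$, and $w_z(t)=0$ otherwise. Since the relations are spread,
$$\sum_{t\ni v}w_z(t)\le\frac1T\qquad\text{for every value }v\text{ and every }z. \tag{7}$$

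Let $W_t=w_{\pi(t)}(t)/\kappa$ if this number is nonzero and the pair $(g(\pi(t)),t)$ is kept. Otherwise let $W_t=0$. Then $\Phi=\sum_tW_t$. The variable $W_t$ depends only on the images of the values in $t$ and on the coins of the pairs $(\cdot,t)$.

Averaging (7) over $z$ gives
$$\sum_{t\ni v}\mathbf EW_t\le\frac1T\qquad\text{for every value }v. \tag{8}$$
We also claim that
$$\sum_{t':\,t'\cap t\ne\emptyset}\mathbf E[W_tW_{t'}]\le\frac{2^a}T\,\mathbf EW_t\qquad\text{for every }t. \tag{9}$$

The term $t'=t$ contributes at most $(2/T)\mathbf EW_t$, because $W_t\le2/T$. Group the other tuples $t'$ by the exact set of coordinates in which they agree with $t$. There are at most $2^a-2$ groups.

Condition on $\pi(t)$ and on the coins of $t$. Within a group, every $\pi(t')$ has the same distribution: it equals $\pi(t)$ in the shared coordinates and is uniform in the others. So the conditional expectation of the group's sum of $W_{t'}$ is an average over $z$ of $\sum_{t'}w_z(t')$. All tuples in the group contain a common value, so by (7) this average is at most $1/T$. This proves (9).

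**Removing one value.** Let $0\le\tau\le\tau_0=T/(4\cdot8^a)$. For a set $U$ of values, define
$$\Phi_U=\sum_{t:\,t\cap U=\emptyset}W_t,\qquad\psi(U)=\mathbf Ee^{-\tau\Phi_U}.$$
The function $\psi$ is nondecreasing in $U$. Moreover, $\Phi_U$ is independent of the family of all $W_t$ with $t\subseteq U$. We prove by downward induction on $|U|$ that
$$\psi(U\cup\{v\})\le2\psi(U)\qquad\text{for every value }v. \tag{10}$$

This is trivial if $v\in U$. Otherwise put $U'=U\cup\{v\}$. Using $e^{-x}\ge1-x$, and then $\Phi_{U'}\ge\Phi_{U'\cup t}$ together with independence,
$$\psi(U)\ge\psi(U')-\tau\sum_{t\ni v}\mathbf E\big[W_te^{-\tau\Phi_{U'}}\big]\ge\psi(U')-\tau\sum_{t\ni v}\mathbf EW_t\cdot\psi(U'\cup t).$$
By induction, $\psi(U'\cup t)\le2^{a-1}\psi(U')$. By (8), the right side is therefore at least $(1-\tau2^{a-1}/T)\,\psi(U')\ge\psi(U')/2$. This proves (10).

**The lower tail.** For each $t$, write $\Phi=\Phi_t+\sum_{t'\cap t\ne\emptyset}W_{t'}$. The same two steps give
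$$\mathbf E\big[W_te^{-\tau\Phi}\big]\ge\mathbf EW_t\cdot\psi(t)-\tau\sum_{t'\cap t\ne\emptyset}\mathbf E[W_tW_{t'}]\,\psi(t\cup t').$$
Here $\psi(t)\ge\psi(\emptyset)$, and $\psi(t\cup t')\le4^a\psi(\emptyset)$ by (10). By (9), the right side is at least
$$\Big(1-\frac{\tau8^a}T\Big)\mathbf EW_t\cdot\psi(\emptyset)\ge\frac34\,\mathbf EW_t\cdot\psi(\emptyset).$$
Summing over $t$ yields $-\frac{d}{d\tau}\ln\mathbf Ee^{-\tau\Phi}\ge3\theta/4$ on $[0,\tau_0]$. Hence $\mathbf Ee^{-\tau_0\Phi}\le e^{-3\tau_0\theta/4}$.

Finally, by Jensen's inequality and $\Pr[\mathcal E]\ge e^{-b}$,
$$e^{-\tau_0\theta/2}\le\mathbf E\big[e^{-\tau_0\Phi}\bigm|\mathcal E\big]\le e^{b}\,e^{-3\tau_0\theta/4}.$$
Thus $\theta\le4b/\tau_0=16\cdot8^a\,b/T$. ∎
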